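# The Price of Order in Weighted Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

A bottom-$k$ sketch with exponential ranks (WS) holds a set of $k$ weighted items, the order in which they were drawn, and a threshold rank. When the order is held fixed, the threshold is a sum of independent exponentials. Cohen and Kaplan use this fact to compute a maximum likelihood estimator, confidence bounds, and a Markov chain approximation of their subset conditioning estimator. We ask how much accuracy can be lost by holding the order fixed.

One quantity answers the question for all three methods:
$$\Lambda_k=\frac{\ln k}{\ln\ln k+\ln\ln\ln k+1+o(1)}.$$
For all weights, the Markov chain has relaxation time at most $\Lambda_k$, and conditioning on the order multiplies the variance of the rank conditioning (RC) estimator by at most $\Lambda_k$ on every subpopulation. For the total weight, the maximum likelihood error and the width of the confidence interval are $O(\sqrt{\Lambda_k})$ standard deviations of RC in expectation. A weighted set with only two distinct weights attains the first two bounds asymptotically, and the last two up to a constant factor.

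## 1 Introduction

Weighted sampling without replacement is a standard way to summarize a large set of weighted records. Each record draws an exponential rank whose parameter is its weight. The sketch keeps the set $s$ of the $k$ records of smallest rank, their order $\pi$, and the next rank $\tau$. From these one estimates the weight of the whole set, or of a subpopulation that is specified later.

Cohen and Kaplan [6] develop two kinds of methods for such sketches. The first kind treats $s$ as an unordered set. It includes the RC estimator, the subset conditioning (SC) estimator, and confidence bounds defined by an integral. The second kind conditions on $\pi$, which makes the distribution of $\tau$ elementary. It includes the maximum likelihood (ML) estimator, the confidence bounds that they implemented, and a Markov chain that approximates SC by alternately redrawing $\tau$ and $\pi$.

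In their simulations ML is close to RC, and a few steps of the chain give much of the benefit of SC. They prove no rate of convergence for the chain, and they leave the comparison of the two kinds of confidence bounds to later work. It is natural to ask whether fixing the order is always this cheap.

There is a reason to doubt it. When weights differ, the order works as a clock. Heavy items have ranks on a known scale, while light sampled items are spread almost uniformly over $[0,\tau]$, so the way the two interleave reveals $\tau$. A method that holds the order fixed gives up this information, and a chain that holds it fixed can hardly move $\tau$. We determine how large this effect can be.

The exponential representation of these samples and their asymptotic theory are classical [8, 14], as is inference from samples drawn successively in proportion to size [1, 3]. The SC estimator coincides with Murthy's unordered estimator [13], which Kool, van Hoof and Welling [9] rederived for gradient estimation. Both works show by a Rao–Blackwell argument that averaging over the order cannot hurt. Ma et al. [12] evaluate the relevant integrals by quadrature, with error bounds under assumptions on the weights. Recent bounds for Gibbs samplers on log-concave targets [2] depend on a condition number and do not cover a block that is a permutation. We know of no earlier bound on the convergence rate of the chain of [6], or on the worst-case loss of the other methods that condition on the order.

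**Overview.** Section 2 sets up notation and reviews the results that we use from [6]. Section 3 defines the *price of order* $\Lambda_k$ through the Fisher information that the order carries about the threshold. We prove that $\Lambda_k\le 2+\ln k$ for every $k$, and we prove the upper half of the formula in the abstract. The proof uses the invariance of the order under increasing transformations of the ranks. Optimizing over these transformations follows Stein's idea of a least favorable submodel [15].

Section 4 treats unbiased estimation of subpopulation weight. Besides the factor $\Lambda_k$, we give a bound that depends on the instance. For the total weight, the price is at most 2 plus the logarithm of the factor by which RC improves on sampling with replacement.

Section 5 treats the Markov chain. The link between two-block Gibbs samplers and maximal correlation is due to Liu, Wong and Kong [10]. Deducing a rate from a Poincaré inequality for one marginal is familiar when a conditional distribution is Gaussian [5]. Here the Fisher information bound takes the place of that assumption.

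Section 6 compares the two kinds of confidence bounds and bounds the error of ML. Section 7 gives the matching lower bounds. They show in particular that ML can be worse than RC by an unbounded factor, and that $o(\Lambda_k)$ steps of the chain can remove only a vanishing fraction of the variance that SC removes.

## 2 Preliminaries

Throughout, $(I,w)$ is a finite set of items with positive weights, $W=w(I)$, and $2\le k<|I|$. The ranks $r(i)$ are independent and exponential with parameters $w(i)$, and $r_j$ is the $j$th smallest rank. The $k$ items of smallest rank form the set $s$ and, by increasing rank, the list $\pi$. We write $\tau=r_{k+1}$ and $\ell=w(I\setminus s)$.

Let $\tau_i$ be the $k$th smallest rank in $I\setminus\{i\}$. Then $\tau_i\ge r_k$. Item $i$ is in $s$ exactly when $r(i)<\tau_i$, and in that case $\tau=\tau_i$.

**Orders below a threshold.** For a set $A$ of $n$ items and an order $\pi=(i_1,\dots,i_n)$ of $A$, define
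$$g_\pi(t)=\Pr\{r(i_1)<\dots<r(i_n)<t\},\qquad g_A(t)=\sum_\pi g_\pi(t)=\prod_{i\in A}\bigl(1-e^{-w(i)t}\bigr).$$
Let $Y_\pi=g_\pi'/g_\pi$, and let
$$Y_A(t)=\frac{g_A'(t)}{g_A(t)}=\sum_{i\in A}\frac{w(i)}{e^{w(i)t}-1},\qquad H_A(t)=-Y_A'(t)=\sum_{i\in A}\frac{w(i)^2e^{-w(i)t}}{(1-e^{-w(i)t})^2}.$$

We write $\Pr_t$, $E_t$ and $\operatorname{Var}_t$ when the ranks in $A$ are conditioned to be below $t$. They are then independent, with densities
$$\varphi_i(x)=\frac{w(i)e^{-w(i)x}}{1-e^{-w(i)t}}\qquad(0\le x\le t).$$
Since $\Pr_t\{\pi\}=g_\pi(t)/g_A(t)$, we have
$$E_tY_\pi(t)=Y_A(t),\qquad \frac{d}{dt}\ln\Pr\nolimits_t\{\pi\}=Y_\pi(t)-Y_A(t).\tag{1}$$
Thus $F_A(t)=\operatorname{Var}_tY_\pi(t)$ is the Fisher information that the order of $A$ carries about $t$. For empty $A$ we set $Y=H=F=0$.

**The distribution of the sketch.** The smallest rank outside a fixed set is exponential, so $(\pi,\tau)$ has joint density $\ell e^{-\ell t}g_\pi(t)$. Given $s$ and $\tau=t$, the ranks in $s$ are distributed according to $\Pr_t$.

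Given $\pi$, the density $p$ of $\tau$ is proportional to $e^{-\ell t}g_\pi(t)$. Given only $s$, it is proportional to $e^{-\ell t}g_s(t)$. The function $g_\pi$ is a multiple of the distribution function of a sum of independent exponentials, so it is log-concave, as is $g_s$. In both cases, therefore, $p$ is smooth and log-concave, vanishes at $0$, and decays exponentially. Also $p'/p=Y-\ell$, where $Y$ is $Y_\pi$ or $Y_s$. Integration by parts gives, under either conditioning,
$$E[Y(\tau)-\ell]=0,\qquad E[(Y(\tau)-\ell)\,\tau]=-1.\tag{2}$$

**Review of estimators for WS sketches.** We use three facts from [6].

(i) Given $\pi=(i_1,\dots,i_k)$, the differences $r_{j+1}-r_j$ for $0\le j\le k$ (with $r_0=0$) are independent exponentials with parameters $R_j=\ell+w(i_{j+1})+\dots+w(i_k)$. We write
$$v=\operatorname{Var}(\tau\mid\pi)=\sum_{j=0}^kR_j^{-2}.$$
Applied to $I$ and to $I\setminus\{i\}$, this fact shows that $r_k$ and $\tau_i$ stochastically dominate a Gamma variable with shape $k$ and rate $W$.

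(ii) The RC adjusted weights are $w(i)/(1-e^{-w(i)\tau})$ for $i\in s$ and $0$ otherwise. They are unbiased and uncorrelated. The estimate for a subpopulation $J$ is $\mathrm{RC}(J)=w(J\cap s)+Y_{J\cap s}(\tau)$. Conditioning on each $\tau_i$ shows that its variance is
$$\sigma_J^2=\sum_{i\in J}E\,\frac{w(i)^2}{e^{w(i)\tau_i}-1}=E\,H_{J\cap s}(\tau).\tag{3}$$
We write $\sigma=\sigma_I$.

(iii) The SC estimator, which requires $W$, satisfies $\mathrm{SC}(J)=E[\mathrm{RC}(J)\mid s]$ and $\mathrm{SC}(I)=W$.

## 3 The price of order

**Definition 3.1.** The *price of order* is
$$\Lambda_k=\sup\Bigl(1+\frac{F_A(t)}{H_A(t)}\Bigr),$$
where the supremum is over all weighted sets $A$ with $1\le|A|\le k$ and all $t>0$.

The information $F_A$ is a sum over $|A|!$ orders. The next lemma bounds it by a single integral.

**Lemma 3.2.** *Let $\rho(x)=\sum_{i\in A}\varphi_i(x)$. Then*
$$H_A(t)+F_A(t)\le\Bigl(\int_0^t\frac{dx}{\rho(x)}\Bigr)^{-1}.$$

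*Proof.* Let $u$ be smooth on $[0,t]$ with $u(0)=0$ and $u(t)=1$. Put $X_i=u'(r(i))-w(i)u(r(i))$. We first show that
$$E_t\Bigl[\sum_{i\in A}X_i\Bigm|\pi\Bigr]=Y_\pi(t).\tag{4}$$

For $\pi=(i_1,\dots,i_n)$, let $f(x)=\prod_jw(i_j)e^{-w(i_j)x_j}$. Then $g_\pi(t)$ is the integral of $f$ over the simplex $0<x_1<\dots<x_n<t$. The vector field $f(x)\,(u(x_1),\dots,u(x_n))$ has divergence
$$f(x)\sum_j\bigl(u'(x_j)-w(i_j)u(x_j)\bigr).$$
The field is tangent to the face $x_1=0$ and to every face $x_j=x_{j+1}$. Its flux through the remaining face $x_n=t$ is the integral of $f$ over that face, which is $g_\pi'(t)$. The divergence theorem now gives (4).

By (4) and independence, $F_A(t)\le\sum_i\operatorname{Var}_tX_i$. Since $\varphi_i'=-w(i)\varphi_i$,
$$E_tX_i=\int_0^t(u\varphi_i)'=\varphi_i(t),$$
$$E_tX_i^2=\int_0^t(u')^2\varphi_i-w(i)\int_0^t(u^2\varphi_i)'=\int_0^t(u')^2\varphi_i-w(i)\varphi_i(t).$$
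Also $\varphi_i(t)\bigl(w(i)+\varphi_i(t)\bigr)=H_{\{i\}}(t)$. Summing over $i$, we get
$$F_A(t)\le\int_0^t(u')^2\rho-H_A(t).$$
To finish, choose $u'$ proportional to $1/\rho$. ∎

**Theorem 3.3.** *For every nonempty weighted set $A$ and every $t>0$,*
$$1+\frac{F_A(t)}{H_A(t)}\le 2+\ln\frac{|A|}{t^2H_A(t)}.\tag{5}$$
*Moreover, $\Lambda_k\le 2+\ln k$ for every $k$, and as $k\to\infty$,*
$$\Lambda_k\le\frac{\ln k}{\ln\ln k+\ln\ln\ln k+1-o(1)}.\tag{6}$$

*Proof.* Replacing each weight $w$ by $wt$, and $t$ by $1$, multiplies both $F_A$ and $H_A$ by $t^2$. So we assume $t=1$. Write $H=H_A(1)$, $n=|A|\le k$ and $\lambda=\ln k$, and let $a$ be the smallest weight in $A$. By Lemma 3.2, $1+F_A/H_A\le1/\varepsilon$, where
$$\varepsilon=\int_0^{1/2}\frac{H}{\rho(1-y)}\,dy.$$

Define
$$b(w)=\frac{1-e^{-w}}{w},\qquad h(w)=\frac{e^{-w}}{b(w)^2}=\Bigl(\frac{w/2}{\sinh(w/2)}\Bigr)^2.$$
Both functions are decreasing and at most $1$. An item of weight $w$ contributes $h(w)$ to $H$. Its contribution to $\rho(1-y)$ is
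$$h(w)\,b(w)e^{wy}=h(w)^{1-y}\,b(w)^{1-2y},\tag{7}$$
which is decreasing in $w$ when $y\le1/2$. For such $y$, Hölder's inequality gives
$$\rho(1-y)/H\le b(a)^{1-2y}(n/H)^y.\tag{8}$$

We use the inequality $\int_0^{1/2}e^{-zy}\,dy\ge1/(2+z)$, valid for $z\ge0$. Substituting $b(a)\le1$ in (8) gives (5). Substituting $H\ge h(a)$ instead gives $\rho(1-y)/H\le b(a)e^{(a+\lambda)y}$. Since $b(a)\le2/(2+a)$, we obtain
$$\frac1\varepsilon\le b(a)(2+a+\lambda)\le 2+\frac{2\lambda}{2+a}.$$
This proves $\Lambda_k\le2+\ln k$. It also gives the bound in (6) for all sets with $a>(\ln\lambda)^2$.

Now suppose that $a\le(\ln\lambda)^2$. Let $L=\lambda+2(\ln\lambda)^2$, and lower to $L$ every weight that exceeds $L$. Denote the resulting quantities by $\tilde\rho$ and $\tilde H$. By (7), $\tilde\rho(1-y)\ge\rho(1-y)$ for $y\le1/2$. Since $H\ge h(a)\ge e^{-a}$,
$$\tilde H\le H+k\,h(L)=(1+o(1/\lambda))\,H.$$

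The function $q_y(w)=b(w)e^{wy}=\int_{y-1}^ye^{wz}\,dz$ is convex in $w$, with $q_y(0)=1$ and $q_y(L)\le e^{Ly}/L$. By (7), $\tilde\rho(1-y)/\tilde H$ is an average of values of $q_y$ on $[0,L]$, with coefficients that do not depend on $y$. Hence there is an $\alpha\in(0,1)$ such that
$$\tilde\rho(1-y)/\tilde H\le1-\alpha+\alpha e^{Ly}/L$$
for all $y$. It follows that
$$\varepsilon\ge\frac{1-o(1/\lambda)}{L}\,Z,\qquad\text{where}\quad Z=\int_0^{L/2}\frac{dx}{1-\alpha+\alpha e^x/L}.$$

We claim that $Z\ge\ln L+\ln\ln L+1-o(1)$, uniformly in $\alpha$. If $\alpha\le L^{-2}$, the range $x\le2\ln L$ alone contributes $(2-o(1))\ln L$. Otherwise, extending the integral to infinity adds at most $L^3e^{-L/2}$. With $\beta=\alpha/(1-\alpha)$, this gives
$$Z=(1+\beta)\ln(1+L/\beta)-o(1).$$
If $\beta\ge2$, the main term is at least $2\ln(1+L/2)$, because $\beta\ln(1+L/\beta)$ increases with $\beta$. If $\beta\le2$, the main term is at least
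$$\ln L-\ln\beta+\beta\ln(L/2)\ \ge\ \ln L+\ln\ln(L/2)+1,$$
where we minimized over $\beta$. This proves the claim. Since $L=\lambda+2(\ln\lambda)^2$, the bound (6) follows. ∎

## 4 Estimators that condition on the order

By (2), $\mathrm{RC}(I)=w(s)+Y_s(\tau)$ is unbiased given $s$, and $w(s)+Y_\pi(\tau)$ is unbiased given $\pi$. By uniqueness of Laplace transforms, the latter is, up to null sets, the only function of $(\pi,\tau)$ that is unbiased given $\pi$ for every $\ell>0$. It is therefore the counterpart of RC when the order is held fixed.

We extend it to a subpopulation $J$. Let $\pi_J$ be the order of $J\cap s$ in the sketch, and define the *order conditioning* estimator
$$\mathrm{OC}(J)=w(J\cap s)+Y_{\pi_J}(\tau).$$

**Theorem 4.1.** *For every nonempty $J\subseteq I$, the estimator $\mathrm{OC}(J)$ is unbiased, and*
$$1\le\frac{\operatorname{Var}\mathrm{OC}(J)}{\sigma_J^2}\le\min\Bigl\{\Lambda_k,\ 2+\ln\frac{w(J)\,W}{(k-1)\,\sigma_J^2}\Bigr\}.$$

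*Proof.* Let $A=J\cap s$. Given $(s,\tau)$, the order $\pi_J$ is distributed according to $\Pr_\tau$. By (1), $\mathrm{OC}(J)$ has conditional mean $\mathrm{RC}(J)$ and conditional variance $F_A(\tau)$. It is therefore unbiased, and by (3),
$$\operatorname{Var}\mathrm{OC}(J)=E[H_A(\tau)+F_A(\tau)].$$
This lies between $\sigma_J^2$ and $\Lambda_k\sigma_J^2$.

For the last bound, apply (5), and then Jensen's inequality under the probability measure with density $H_A(\tau)/\sigma_J^2$. We get
$$\frac{\operatorname{Var}\mathrm{OC}(J)}{\sigma_J^2}\le2+\ln\frac{E[\,|A|/\tau^2]}{\sigma_J^2}.$$
Finally, by (i),
$$E\frac{|A|}{\tau^2}=\sum_{i\in J}E\frac{1-e^{-w(i)\tau_i}}{\tau_i^2}\le\sum_{i\in J}w(i)\,E\frac1{\tau_i}\le\frac{w(J)\,W}{k-1}.\qquad∎$$

For $J=I$, the quantity $W^2/(k-1)$ is the variance of the usual unbiased estimator based on $k+1$ independent minimum ranks, that is, on sampling with replacement. So a large price of order requires an exponentially larger advantage of RC over that estimator.

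By (2) and the Cauchy–Schwarz inequality, $\operatorname{Var}(\mathrm{OC}(I)\mid\pi)\ge1/v$. We record the consequence
$$\frac1{E\,v}\le E\,\frac1v\le\operatorname{Var}\mathrm{OC}(I)\le\Lambda_k\sigma^2.\tag{9}$$

## 5 Using the total weight

When $W$ is known, so is $\ell$, and the Markov chain of [6] can be run on the orders of $s$. From an order $\pi$, it draws a threshold $t$ as in (i). It then draws ranks for $s$ from $\Pr_t$ and sorts them to get the next order. The conditional distribution of $\pi$ given $s$ is stationary, so a chain started from the order in the sketch is stationary from its first step.

### 5.1 Relaxation time

Condition on $s$. Let $T$ map a square-integrable function $f(\tau)$ to $E[f(\tau)\mid\pi]$. Its adjoint $T^*$ is conditional expectation given $\tau$. The transition matrix of the chain is $P=TT^*$, and that of the successive thresholds is $Q=T^*T$. Both are positive semidefinite, and they have the same nonzero eigenvalues. The *relaxation time* is $1/(1-\gamma)$, where $\gamma$ is the largest eigenvalue of $P$ on functions of mean zero.

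We use the one-dimensional Brascamp–Lieb inequality [4]. If $\tau$ has density $e^{-V}$ on an interval and $V''>0$, then every bounded smooth $G$ satisfies
$$\operatorname{Var}G(\tau)\le E\bigl[G'(\tau)^2/V''(\tau)\bigr].$$

**Theorem 5.1.** *For every weighted set $s$ of $k$ items and every $\ell>0$, the relaxation time is at most $\Lambda_k$.*

*Proof.* All expectations are conditioned on $s$. Let $f$ be a function of the order, and let $G(t)=E_tf(\pi)$. By (1), $G'(t)$ is the covariance of $f(\pi)$ and $Y_\pi(t)$ under $\Pr_t$. Hence
$$G'(t)^2\le F_s(t)\operatorname{Var}_tf.$$
The density of $\tau$ has $V''=H_s$. Therefore
$$\operatorname{Var}G(\tau)\le E\Bigl[\frac{F_s(\tau)}{H_s(\tau)}\operatorname{Var}(f\mid\tau)\Bigr]\le(\Lambda_k-1)\bigl(\operatorname{Var}f-\operatorname{Var}G(\tau)\bigr).$$
Rearranging gives $\operatorname{Var}G(\tau)\le(1-1/\Lambda_k)\operatorname{Var}f$. When $f$ has mean zero, the left side is $\langle f,Pf\rangle$. ∎

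### 5.2 Computing SC adjusted weights

The approximation of [6] visits $m$ orders, starting from the one in the sketch. It draws the threshold $d$ times in each order and averages the $md$ resulting values of $\mathrm{RC}(J)$. The parameters $m$ and $d$ are called PERMNUM and INPERM there. We denote the average by $\mathrm{MC}_m(J)$. Our results hold for every $d\ge1$, whether or not the draw that moves the chain is one of the $d$ draws. Let
$$\psi_m(x)=\frac1{m^2}\sum_{i,j=1}^mx^{|i-j|}.$$

**Corollary 5.2.** *For every subpopulation $J$,*
$$\operatorname{Var}\mathrm{MC}_m(J)-\operatorname{Var}\mathrm{SC}(J)\le\psi_m\Bigl(1-\frac1{\Lambda_k}\Bigr)\bigl(\sigma_J^2-\operatorname{Var}\mathrm{SC}(J)\bigr),$$
*and $\psi_m(1-1/\Lambda_k)\le2\Lambda_k/m$.*

*Proof.* Given $s$, the difference $f(\tau)=\mathrm{RC}(J)-\mathrm{SC}(J)$ has mean zero. Consider the values of $f$ at two draws made $j\ge0$ steps apart. Their covariance is $\langle f,Q^jf\rangle$ if they are the same draw, or if $j\ge1$ and the earlier draw moved the chain. Otherwise it is $\langle f,Q^{j+1}f\rangle$. Since the spectrum of $Q$ lies in $[0,1]$,
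$$\langle f,Q\psi_m(Q)f\rangle\le\operatorname{Var}(\mathrm{MC}_m(J)\mid s)\le\langle f,\psi_m(Q)f\rangle.\tag{10}$$
Apply Theorem 5.1 to the right side and average over $s$, using $E\langle f,f\rangle=\sigma_J^2-\operatorname{Var}\mathrm{SC}(J)$. The last claim follows from $\psi_m(x)\le\frac{1+x}{m(1-x)}$. ∎

## 6 Confidence bounds

Let $g$ be either $g_s$ or $g_\pi$. For $x>0$, let $p_x$ be the density proportional to $e^{-xt}g(t)$, and let $C_x$ be its distribution function. This is the conditional distribution that $\tau$ would have if the unseen weight were $x$. As $x$ goes from $0$ to $\infty$, the value $C_x(\tau)$ increases strictly from $0$ to $1$.

For $0<\delta<1/2$, define $\underline x$ and $\overline x$ by
$$C_{\underline x}(\tau)=\delta,\qquad C_{\overline x}(\tau)=1-\delta.$$
The $(1-\delta)$-confidence bounds of [6] on $W$ are $w(s)+\underline x$ and $w(s)+\overline x$. We call them the *set bounds* when $g=g_s$ and the *order bounds* when $g=g_\pi$.

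Cohen and Kaplan expected the set bounds to be better. In the following sense, this is a direct consequence of the Neyman–Pearson lemma.

**Lemma 6.1.** *For every $\Delta>0$, the probabilities $\Pr\{\overline x\ge\ell+\Delta\}$ and $\Pr\{\underline x\le\ell-\Delta\}$ are no larger for the set bounds than for the order bounds.*

*Proof.* Fix $s$ and let $x=\ell+\Delta$. If the unseen weight were $x$, the event $\{\overline x\ge x\}$ would have probability $1-\delta$ for both kinds of bounds. For the pair $(\pi,\tau)$, the likelihood ratio of $\ell$ to $x$ is proportional to $e^{\Delta\tau}$. For the set bounds the event has the form $\{\tau\le\text{const}\}$, so its probability under $\ell$ is the smallest possible. The lower bound is symmetric when $\Delta<\ell$, and its event is empty when $\Delta\ge\ell$. ∎

The next theorem limits the size of the loss. Section 7 shows that its factor $\sqrt{\Lambda_k}$ is needed.

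**Theorem 6.2.** *Let $c_\delta=1+4\ln(1/\delta)$. Each of $E(\overline x-\ell)_+$ and $E(\ell-\underline x)_+$ is at most $c_\delta\,\sigma$ for the set bounds, and at most $c_\delta\sqrt{\Lambda_k}\,\sigma$ for the order bounds.*

*Proof.* Condition on $s$ or on $\pi$, as appropriate. Write $p=p_\ell$, $C=C_\ell$, $Y=g'/g$, and
$$K=\int(p')^2/p=E(Y(\tau)-\ell)^2.$$
Define $\tau^-$ by $C(\tau^-)=C(\tau)/2$, and let $\eta=\tau-\tau^-$. Since $Y$ is nonincreasing, every $t\ge\tau$ satisfies
$$p_{\overline x}(t)\le p_{\overline x}(t-\eta)\,e^{-(\overline x-Y(\tau^-))\eta}.$$
Integrating over $t\ge\tau$ gives $\delta\le e^{-(\overline x-Y(\tau^-))\eta}$. Equivalently,
$$\overline x-\ell\le Y(\tau^-)-\ell+\frac{\ln(1/\delta)}{\eta}.$$

The density of $\tau^-$ is at most $2p$. So by (2),
$$E(Y(\tau^-)-\ell)_+\le2E(Y(\tau)-\ell)_+=E|Y(\tau)-\ell|\le\sqrt K.$$
By the Cauchy–Schwarz inequality, $p(t)=\int_0^tp'\le\sqrt{K\,C(t)}$. Hence $C(\tau)/2\le\eta\sqrt{K\,C(\tau)}$. Since $C(\tau)$ is uniform on $[0,1]$, we get $E[1/\eta]\le4\sqrt K$. Together these give $E(\overline x-\ell)_+\le c_\delta\sqrt K$.

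The lower bound follows by reflecting the argument. With $\tau^+$ defined by $1-C(\tau^+)=(1-C(\tau))/2$, we get
$$\ell-\underline x\le\ell-Y(\tau^+)+\frac{\ln(1/\delta)}{\tau^+-\tau}.$$
The density of $\tau^+$ is at most $2p$, and $p(t)\le\sqrt{K(1-C(t))}$. So $E(\ell-\underline x)_+\le c_\delta\sqrt K$.

It remains to remove the conditioning. For the set bounds, $EK=\sigma^2$. For the order bounds, $EK=\operatorname{Var}\mathrm{OC}(I)\le\Lambda_k\sigma^2$. ∎

**The maximum likelihood estimator.** The ML estimate of $W$ in [6] is $w(s)+x$, where $x>0$ solves
$$\sum_{j=0}^k\frac1{x+w(i_{j+1})+\dots+w(i_k)}=\tau.$$
In other words, $\tau$ is the mean of $p_x$ for $g=g_\pi$. We consider this estimator as it stands, without the optional averaging over redrawn ranks.

**Corollary 6.3.** $E|\mathrm{ML}-W|\le10\sqrt{\Lambda_k}\,\sigma$.

*Proof.* A log-concave density on the line has mass at least $1/e$ on each side of its mean (Grünbaum's inequality; see [11]). So ML lies between the two order bounds for $\delta=1/e$. Apply Theorem 6.2 to both. ∎

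## 7 A worst-case weight distribution

The construction makes the clock described in the introduction run until just before the threshold. Almost all sampled items are heavy, and the heavy items run out at about time $\tau$.

For large $k$, let
$$\lambda=\ln k,\quad M=\lambda^4,\quad n=\lceil M\lambda^2\ln\lambda\rceil,\quad L=\ln\frac{k-n}M,\quad D=\frac{n+M}L.$$
The weighted set $I_k$ consists of $k-n$ *heavy* items of weight $1$ and $k^2$ *light* items of weight $D/k^2$. We have
$$L=\lambda-O(\ln\lambda),\qquad \frac DM=(1+o(1))\,\lambda\ln\lambda,\qquad \frac{ML}D=\frac{1+o(1)}{\ln\lambda}.\tag{11}$$
At most $k$ light items are sampled, so the unseen light weight is always at least $D'=D(1-1/k)$. In particular, $R_j\ge\ell\ge D'$.

**Lemma 7.1.** *On $I_k$ we have $\sigma^2=O(D/\lambda)$ and*
$$\sigma^2\,E\,v\le\frac{\ln\lambda+\ln\ln\lambda+1+o(1)}{\lambda}.$$

*Proof.* We first locate the threshold. For $|y|\le1$, the number of ranks at most $L+y$ is a sum of independent indicators. Its variance is $O(D\lambda)$, and its mean is
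$$(k-n)-Me^{-y}+D(L+y)-o(1)=k+Dy+M(1-e^{-y})-o(1).$$
By Bernstein's inequality at $y=\pm1/\lambda$, the event
$$\mathcal E=\{L-1/\lambda<r_k<\tau\le L+1/\lambda\}$$
fails with probability $\exp(-\Omega(D/\lambda^3))$. This is smaller than every power of $1/k$.

By (i), the second moments of $W/r_k$ and of $\tau$ are polynomially bounded in $k$. By the Cauchy–Schwarz inequality, their expectations over the complement of $\mathcal E$ are also smaller than every power of $1/k$.

Next, (3) and $\tau_i\ge r_k$ give
$$\sigma^2\le E\Bigl[\frac D{r_k}+\frac{k-n}{e^{r_k}-1}\Bigr].$$
The expression in brackets is at most $W/r_k$, so only $\mathcal E$ matters. We obtain
$$\sigma^2\le(1+O(1/\lambda))\Bigl(\frac DL+M\Bigr).\tag{12}$$

To bound $E\,v$, let $R(x)$ be the total weight of the items whose rank exceeds $x$. By (i),
$$E\,v=E\int_0^\tau\frac{dx}{R(x)}.$$
For $x<\tau$ we have $R(x)\ge D'+B$, where $B$ is the number of heavy items whose rank exceeds $x$. This number is binomial with mean $\mu=Me^{L-x}$. Taking expectations in the identity
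$$\frac1{D'+B}=\frac1{D'+\mu}-\frac{B-\mu}{(D'+\mu)^2}+\frac{(B-\mu)^2}{(D'+\mu)^2(D'+B)}$$
gives $E[1/(D'+B)]\le(1+1/D')/(D'+\mu)$.

The integral of $1/R$ is at most $\tau/D'$, so the complement of $\mathcal E$ is again negligible. Therefore
$$E\,v\le\Bigl(1+\frac1{D'}\Bigr)\int_{-\infty}^{L+1/\lambda}\frac{dx}{D'+Me^{L-x}}+o(1/D).$$
The last integral equals $\frac1{D'}\ln(1+D'e^{1/\lambda}/M)$. By (11),
$$E\,v\le\frac{\ln\lambda+\ln\ln\lambda+o(1)}D.$$
Multiply this by (12) and use (11) once more. The factor $1+ML/D$ produces the additive $1$. ∎

**Theorem 7.2.** *As $k\to\infty$,*
$$\Lambda_k=\frac{\ln k}{\ln\ln k+\ln\ln\ln k+1+o(1)}.$$
*The supremum of the relaxation time over all weights of $k$ items and all $\ell>0$ has the same expansion. On the weighted sets $I_k$, the following hold.*

*(a) $\operatorname{Var}\mathrm{OC}(I)=(1-o(1))\,\Lambda_k\sigma^2$.*

*(b) If $m/\Lambda_k\to c\in[0,\infty)$, then for any choice of $d$,*
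$$\frac{\operatorname{Var}\mathrm{MC}_m(I)}{\sigma^2}\to\frac{2(c-1+e^{-c})}{c^2},$$
*where the limit is $1$ for $c=0$. In contrast, $\operatorname{Var}\mathrm{SC}(I)=0$.*

*(c) $(\mathrm{ML}-W)/(\sqrt{\Lambda_k}\,\sigma)$ converges in distribution to a standard normal variable.*

*(d) Fix $\delta$, and let $z$ be the $(1-\delta)$-quantile of the standard normal distribution. The order bounds satisfy $(\overline x-\underline x)/(\sqrt{\Lambda_k}\,\sigma)\to2z$ in probability. In contrast, the set bounds have expected width at most $2c_\delta\sigma$.*

*Proof.* By (9), $\Lambda_k\ge1/(\sigma^2E\,v)$. Together with Lemma 7.1 and (6), this gives the expansion of $\Lambda_k$, and also
$$\Lambda_k\,\sigma^2\,E\,v\to1.\tag{13}$$
Part (a) follows from (9) and (13).

*The Markov chain.* Given $s$, let $f=\mathrm{RC}(I)-W=Y_s(\tau)-\ell$ and $\tau_0=\tau-E[\tau\mid s]$. We have $\langle f,\tau_0\rangle=-1$ by (2), and $\langle\tau_0,(1-Q)\tau_0\rangle=E[v\mid s]$. By the Cauchy–Schwarz inequality,
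$$1\le\langle f,(1-Q)^{-1}f\rangle^{1/2}\,E[v\mid s]^{1/2}.$$

Let $\xi$ be the spectral measure of $f$ with respect to $Q$, averaged over $s$ and divided by $\sigma^2$. By Theorem 5.1, it is a probability measure on $[0,1-1/\Lambda_k]$. Averaging the last inequality over $s$ and applying Cauchy–Schwarz again gives
$$\int\frac{d\xi(x)}{1-x}\ge\frac1{\sigma^2E\,v}.$$
So some $s$ has relaxation time at least $1/(\sigma^2E\,v)$. With Lemma 7.1 and Theorem 5.1, this gives the expansion of the supremum.

Under $\xi$, the variable $1/(\Lambda_k(1-x))$ is at most $1$, and by (13) its mean tends to $1$. Hence $\Lambda_k(1-x)\to1$ in $\xi$-probability. By (10),
$$\int x\,\psi_m(x)\,d\xi\le\frac{\operatorname{Var}\mathrm{MC}_m(I)}{\sigma^2}\le\int\psi_m(x)\,d\xi.$$
Both integrands are bounded by $1$, and both converge in $\xi$-probability to
$$\int_0^1\!\!\int_0^1e^{-c|y-y'|}\,dy\,dy'=\frac{2(c-1+e^{-c})}{c^2}.$$
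This proves (b).

*Maximum likelihood and the order bounds.* Let $X=\Lambda_k\sigma^2v$. By (13) and (9), $EX\to1$ and $E[1/X]\le1$. So the nonnegative variable $X+1/X-2$ has mean tending to $0$, and $X\to1$ in probability. Since $\Lambda_k\sigma^2=O(D)$ and $\ell\ge D'$, it follows that $\ell\sqrt v\to\infty$ in probability. In the rest of the proof, $o(1)$ denotes convergence to zero in probability.

Fix a real $y$, and put $x=\ell+y/\sqrt v$, which is positive with probability tending to $1$. For $g=g_\pi$, the density $p_x$ is that of a sum of independent exponentials with parameters $R_j+y/\sqrt v$. These equal $(1+o(1))R_j$, uniformly in $j$. So the sum has mean $E[\tau\mid\pi]-(y+o(1))\sqrt v$ and variance $(1+o(1))v$. Lyapunov's central limit theorem applies to it, because
$$v^{-3/2}\sum_jR_j^{-3}\le\frac1{\ell\sqrt v}\to0.$$

Taking $y=0$ shows that $\zeta=(\tau-E[\tau\mid\pi])/\sqrt v$ is asymptotically standard normal. For general $y$ we get $C_x(\tau)=\Phi(\zeta+y)+o(1)$, where $\Phi$ is the standard normal distribution function. Both $C_x(\tau)$ and the mean of $p_x$ are monotone in $x$. We may therefore invert these relations, and we obtain
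$$\sqrt v\,(\mathrm{ML}-W)=-\zeta+o(1),$$
$$\sqrt v\,(\overline x-\ell)=z-\zeta+o(1),\qquad\sqrt v\,(\underline x-\ell)=-z-\zeta+o(1).$$
Since $X\to1$, this proves (c) and the first statement in (d). The second statement in (d) follows from Theorem 6.2. ∎

## 8 Conclusion

Holding fixed the order of a weighted sample has a cost that is unbounded but grows very slowly with $k$. The quantity $\Lambda_k\sim\ln k/\ln\ln k$ governs the variance of unbiased estimates and the relaxation time of the Markov chain. Its square root governs the error of maximum likelihood and the width of confidence intervals. The upper bounds hold for arbitrary weights, so they give worst-case guarantees for methods whose accuracy was assessed in [6] by simulation.

The cost can be avoided. Given only the set, the threshold has an explicit log-concave density on the line, which can be integrated numerically [9, 12] or sampled directly [7]. Theorem 7.2 shows how much this can gain.

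Two questions remain open. We analyzed the chain from the stationary start that the sketch provides, and did not determine its mixing time from an arbitrary order. Also, our results on confidence bounds and on ML concern the total weight, and do not cover their subpopulation versions in [6].
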